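# Sharp Rates for Accelerated Gradient Methods with Gradient-Norm Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The A²GD method of Xu and Chen lowers its convexity parameter according to the law $\mu_k\propto\|\nabla f(x_k)\|^{4/3}$. We ask what this feedback achieves by itself, and whether $4/3$ is the right exponent. For smooth convex $f$ and every exponent $0<q<2$, we determine up to constant factors the worst-case rates of the function value and of the smallest gradient. No assumption is made on the trajectory. At $q=4/3$ the function value decays like $1/k$, as for gradient descent, and the iterates can travel arbitrarily far from the solution. The best exponent is $q=1$, with rate $k^{-7/4}\log^{5/4}k$, and no monotone function of the smallest gradient norm gives $o(k^{-7/4})$. Capping the decrease of $\mu_k$ per step changes the answer: the rate $O(k^{-2})$ then holds exactly when $q\ge4/3$.

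## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}f(x),$$
with $f$ convex and $L$-smooth, and with a minimizer $x^*$ satisfying $\|x_0-x^*\|\le R$. Xu and Chen (2026) build A²GD on the following discretization of the HNAG flow of Chen and Luo (2019):
$$
\begin{aligned}
x_{k+1}-x_k&=\alpha_k(y_k-x_{k+1})-\tfrac1L\nabla f(x_k),\\
y_{k+1}-y_k&=\alpha_k(x_{k+1}-y_{k+1})-\tfrac{\alpha_k}{\mu_k}\nabla f(x_{k+1}),\qquad \alpha_k=\sqrt{\mu_k/L}.
\end{aligned}\tag{1}
$$
They keep $\mu_k$ nonincreasing, and balancing two terms of a Lyapunov identity leads them to
$$\mu_k\approx \frac{\|\nabla f(x_k)\|^{4/3}}{L^{1/3}R^{4/3}}.\tag{2}$$
This sets the momentum without an iteration counter and without the optimal value. Its derivation leaves two matters unsettled:

- **The exponent.** It comes from one upper estimate. Another power, or another function of the gradient norm, might do better.
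- **The radius.** The estimate assumes $\|x_k-x^*\|\le R$ for all $k$, although the trajectory itself depends on $R$.

To settle both, call any nondecreasing $\phi:(0,1]\to(0,1/10]$ a *feedback law*. Run (1) from $y_0=x_0-\nabla f(x_0)/L$ with
$$\alpha_k=\phi(G_k),\qquad \mu_k=L\alpha_k^2,\qquad G_k=\min_{j\le k}\frac{\|\nabla f(x_j)\|}{LR}.\tag{3}$$
If a gradient vanishes, the method stays at that point. The law has *order* $q$ if $K^{-1}t^q\le\phi(t)^2\le Kt^q$ for some $K$. Thus (2) corresponds to order $4/3$. We study
$$\mathsf F_k=\sup\frac{f(x_k)-f(x^*)}{LR^2},\qquad \mathsf G_k=\sup G_k,$$
with suprema over all dimensions and all instances as above. Three lines of earlier work are relevant.

**Closed-loop damping.** Attouch, Boţ and Csetnek (2020) study inertial flows whose damping is a feedback of the state. Attouch, Boţ and Nguyen (2023) use the gradient norm to rescale time. Maier, Castera and Ochs (2023) obtain the rate $t^{-2+\delta}$ from a feedback that needs the optimal value. These systems differ from (1).

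**Decreasing convexity parameters.** Chen, Luo and Wei (2025) run strongly convex schemes on convex problems while lowering $\mu$ in stages. The analysis of A²GD follows theirs and assumes a bound on the trajectory. Benedetti et al. (2026) insert a nonincreasing $\mu_k$ into the FISTA recursion and show that the iterates stay bounded. Using the optimal value, they obtain the rate $k^{-2}\log^2k$.

**Small gradients.** For Nesterov's method the smallest gradient is $O(k^{-3/2})$ (Kim and Fessler, 2018), and Du (2026) proved this bound exact. These results concern one schedule, with damping of order $1/k$. Under (3) the damping depends on the instance and can be much larger or much smaller. Other methods attain the optimal gradient rate $k^{-2}$ (Lan, Ouyang and Zhang, 2026).

### Contribution

- We determine $\mathsf F_k$ and $\mathsf G_k$ up to constants for every order $0<q<2$ (Theorem 3.5). For the law (2), $\mathsf F_k\asymp k^{-1}$ and $\mathsf G_k\asymp k^{-9/8}$.
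- We show that the iterates stay within a fixed multiple of $R$ on all instances exactly when $q<1$. In particular, the trajectory bound assumed in deriving (2) does not follow from (2).
- We prove that $7/4$ and $3/2$ are the best exponents for $\mathsf F_k$ and $\mathsf G_k$ over all feedback laws (Theorem 3.6).
- With a cap on the decrease of $\mu_k$, we show that $4/3$ is the smallest order giving $O(k^{-2})$. No trajectory bound is assumed (Theorem 4.1).

**Limitations and Extensions.** We isolate the law (2) with a fixed step $1/L$. The full A²GD also has adaptive $L_k$, a line search, a correction of $R^2$ by $\|x_{k+1}-y_{k+1}\|^2$, a floor on $\mu_k$, and rejection and restart heuristics. Our lower bounds survive a small floor (Remark 3.7), but we make no claim about the other features. They do not contradict guarantees that assume bounded iterates. The hard instances depend on the horizon, and their dimension grows with it. We report no experiments.

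**Background on convex functions.** After translating and scaling, $L=R=1$, $x^*=0$ and $f(0)=0$. Put
$$g_k=\nabla f(x_k),\qquad z_k=x_k-g_k,\qquad F_k=f(x_k)-\tfrac12\|g_k\|^2 .$$
The standard inequality $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac12\|\nabla f(y)-\nabla f(x)\|^2$ (Nesterov, 2004) becomes
$$F_j\ge F_k+\langle g_k,z_j-z_k\rangle,\qquad 0\le F_k\le\langle g_k,z_k\rangle.\tag{4}$$
Conversely, let $h$ be closed, proper and convex. Its Moreau envelope $f(x)=\min_z\{h(z)+\frac12\|x-z\|^2\}$ is convex and $1$-smooth, has the same minimizers and minimum value, and satisfies
$$g\in\partial h(z)\quad\Longrightarrow\quad\nabla f(z+g)=g,\quad f(z+g)=h(z)+\tfrac12\|g\|^2.\tag{5}$$
The letter $C$ and the symbols $\lesssim,\asymp$ involve constants depending only on $q$ and $K$. They are absolute when no order is assumed.

## 2 Feedback at a Fixed Gradient Level

The first obstruction is already visible when $G_k$ never changes. Define
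$$\theta_k=\frac{\alpha_k}{1+\alpha_k},\quad r_k=\frac{\theta_{k+1}}{\theta_k},\quad b_k=(1-\theta_k)^2,\quad c_k=b_k-\theta_k,\quad m_k=\theta_k(y_k-z_k).$$
Write $\vartheta=\phi/(1+\phi)$, so that $\theta_k=\vartheta(G_k)$. Note that $r_k\le1$ and $c_k>0.7$. The first line of (1) reads $x_{k+1}=z_k+m_k$, and the scheme becomes
$$z_{k+1}=z_k+m_k-g_{k+1},\qquad m_{k+1}=r_k(b_km_k-c_kg_{k+1}),\qquad m_0=0.\tag{6}$$
The momentum produced by a unit force is given by
$$M_0=0,\quad M_{k+1}=r_k(b_kM_k+c_k),\qquad\text{so}\qquad M_k=\sum_{j<k}c_j\frac{\theta_k}{\theta_j}\prod_{j<l<k}b_l.\tag{7}$$
Since $c_k/(1-b_k)$ is nondecreasing in $k$, induction gives
$$M_k\le \frac{c_k}{1-b_k},\qquad M_k+1\le\min\{k+1,1/\theta_k\}.\tag{8}$$
For constant $\theta$ we have $M_k=c\Sigma_k$, where $\Sigma_k=\sum_{j<k}b^j\asymp\min\{k,1/\theta\}$.

Hard instances will be built from prescribed trajectories. Moreau envelopes and fresh coordinates are standard tools for this; see Du (2026) and the references there. The next lemma follows from (5) by induction on $k$.

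**Lemma 2.1.** *Let $h\ge0$ be closed and convex with $h(0)=0$. Suppose that, up to time $N$, sequences satisfy (6), $g_k\in\partial h(z_k)$, $\theta_k=\vartheta(\min_{j\le k}\|g_j\|)$ and $\|z_0+g_0\|\le1$. Then $x_k=z_k+g_k$ is a run of (1), (3) on an admissible instance, and $f(x_k)\ge h(z_k)$.*

A *drop* with slope $s$ and impact time $t$ is a coordinate with potential $su$ for $u\ge0$ and $+\infty$ otherwise. Its trajectory is
$$g_k=s,\quad m_k=-sM_k,\quad z_k=s\sum_{j=k}^{t-2}(M_j+1)\qquad(k<t).$$
It reaches the wall at time $t-1$ and then *rests*: for $k\ge t$,
$$z_k=z_{t-1},\qquad g_k=m_{k-1},\qquad\text{and hence}\qquad g_{k+1}=\theta_kg_k.\tag{9}$$
We call $|g_t|$ the *impact*. For a drop it equals $sM_{t-1}$, which can be much larger than the slope. This is the Huber threshold-crossing mechanism used for last-iterate bounds by Tsai et al. (2026) and Vernimmen and Glineur (2026). We schedule one impact at every iteration, so that the feedback never sees a small gradient.

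**Theorem 2.2.** *There is an absolute constant $\nu>0$ such that the following hold for every feedback law and all large $N$.*

1. *If $\vartheta(G)\ge3NG$, then $\mathsf G_N\ge G$ and $\mathsf F_N\ge G/3$.*
2. *If $G=\nu N^{-3/2}$, then $\mathsf G_N\ge G$ and $\mathsf F_N\gtrsim\min\{\vartheta(G)/N,\,G\}$.*

*Proof.* Prescribe $\theta_k=\theta=\vartheta(G)$. For part 1 take $h(u)=Gu_+$ and $x_0=1$. By (8), $z_k\ge1-G-NG/\theta\ge1/3$ and $g_k=G$ for $k\le N$.

For part 2 we may therefore assume $\theta<3\nu N^{-1/2}$. For each $t\in(t_*,2N]$ take a drop with impact time $t$ and slope $s_t=G/M_{t-1}\asymp G(1/t+\theta)$. Then
$$\sum_ts_t^2\le CG^2(1/t_*+N\theta^2)\le G^2$$
if the absolute constant $t_*$ is large and $\nu$ is small. Add one more drop with impact time $t_*+1$, choosing its slope so that $\|g_0\|=G$. Then $g_k=g_0$ for $k\le t_*$, and the impacts give $\|g_k\|\ge G$ for $t_*<k\le2N$.

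The drop indexed by $t$ starts at height $O(Gt)$, and the extra drop at height at most $Gt_*^2$. Thus $\|x_0\|\le1$ for small $\nu$, and Lemma 2.1 applies. At time $N$, every drop with $t>3N/2$ has height $\gtrsim GN$ and slope at least $G\theta$. Hence $h(z_N)\gtrsim\theta G^2N^2\asymp\theta/N$. ∎

## 3 Accelerated Gradient Method with Gradient-Norm Feedback

Theorem 2.2 limits laws that keep $\mu_k$ too large. We now let $G_k$ vary, which exposes a second obstruction for laws that lower $\mu_k$ too far. The upper bounds use three Lyapunov functions. The first two are
$$E_k=F_k+\tfrac12\|m_k\|^2,\qquad H_k(\alpha)=\|z_k\|^2+(1+\alpha)\|y_k\|^2+\frac{2F_k}{\alpha^2},$$
and we write $H_k=H_k(\alpha_k)$. Lemmas 3.1–3.3 are proved in Appendix A.

**Lemma 3.1.** *For every nonincreasing sequence $\alpha_k\in(0,1/10]$,*
$$E_{k+1}\le E_k-\tfrac13\|g_{k+1}\|^2-\tfrac{\theta_k}2\|m_{k+1}\|^2,\tag{10}$$
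$$H_{k+1}(\alpha_k)\le H_k-d_k,\qquad d_k:=\frac{\|m_k\|^2+2F_{k+1}}{\alpha_k}+\frac{\|g_{k+1}\|^2}{\alpha_k^2}.\tag{11}$$

Thus $H_k$ can grow only when $\mu_k$ is lowered. At such times the gradient is small, which limits the growth. Define
$$\rho(t)=\begin{cases}1,&q<1,\\ \sqrt{\log(e/t)},&q=1,\\ t^{1-q},&q>1.\end{cases}$$

**Lemma 3.2.** *For a law of order $q>0$, we have $H_n+\sum_{k<n}d_k\lesssim\rho(G_n)^2$ and $\|x_n\|\lesssim\rho(G_n)$.*

The sharp gradient rate needs a third function. We regard the momentum as the slope of an averaged cutting plane, as in aggregate bundle methods (Kiwiel, 1983). Let $\gamma_k=c_k/(b_kM_k+c_k)$ and
$$\ell_0=F_0+\langle g_0,\cdot-z_0\rangle,\qquad \ell_{k+1}=(1-\gamma_k)\ell_k+\gamma_k\big(F_{k+1}+\langle g_{k+1},\cdot-z_{k+1}\rangle\big).$$
By (6) and (7), the slope $p_k$ of $\ell_k$ satisfies $m_k=-M_kp_k$. By (4), $\ell_k(z_j)\le F_j$ for all $j$. In particular $D_k:=F_k-\ell_k(z_k)\ge0$.

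**Lemma 3.3.** *Put $A_k=(M_k+1)/\gamma_k$, $\omega_k=\theta_k^2/(c_kA_k)$ and $W_k=\omega_k\big(D_k+\frac{A_k}2\|p_k\|^2\big)$. For every nonincreasing sequence $\alpha_k\in(0,1/10]$,*
$$W_{k+1}\le W_k-\omega_k\Big(\gamma_kD_{k+1}+\tfrac12\|g_{k+1}-p_k\|^2\Big).$$

The radius $\rho$ is attained by the following mechanism. A falling coordinate is deflected up a gentler slope in a new direction. While it climbs, scheduled impacts keep the gradient norm large. They pause near the top, so $\mu_k$ is lowered while the energy is stored as height. For $q>1$ each repetition carries the iterate farther out by a constant factor. For $q=1$ the successive displacements have equal size and are orthogonal, which produces the logarithm. Appendix B gives the construction.

**Proposition 3.4.** *Let the law have order $1\le q<2$. There are constants $\kappa\in(0,1)$ and $C_*$ with the following property. If $G=\kappa^{n+4/q}$ with $n\ge1$ an integer, and*
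$$C_*\,G^{q/2-1}\rho(G)\le N\le C_*^{-1}\big(\rho(G)/G\big)^{2/3},\tag{12}$$
*then some instance satisfies*
$$G_N=G,\qquad f(x_N)\gtrsim \frac{G^{q/2}\rho(G)^2}{N},\qquad \operatorname{dist}(x_N,\arg\min f)\gtrsim\rho(G).$$

**Theorem 3.5.** *For a law of order $0<q<2$, we have $\mathsf F_k\asymp\Phi_k$ and $\mathsf G_k\asymp\Gamma_k$ as $k\to\infty$, where:*

| Order | $\Phi_k$ (function value) | $\Gamma_k$ (smallest gradient) |
|---|---|---|
| $0<q\le2/3$ | $k^{-2/(2-q)}$ | $k^{-2/(2-q)}$ |
| $2/3\le q<1$ | $k^{-1-3q/4}$ | $k^{-3/2}$ |
| $q=1$ | $k^{-7/4}\log^{5/4}k$ | $k^{-3/2}\log^{1/2}k$ |
| $1<q\le4/3$ | $k^{5/4-3/q}$ | $k^{-3/(2q)}$ |
| $4/3\le q<2$ | $k^{2-4/q}$ | $k^{-3/(2q)}$ |

*Moreover, $\|x_k-x^*\|/R$ is bounded uniformly over iterations and instances if and only if $q<1$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. Laws that are not powers cannot improve the best exponents in the table.

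**Theorem 3.6.** *For every feedback law, $\liminf_k k^{3/2}\mathsf G_k>0$ and $\limsup_k k^{7/4}\mathsf F_k>0$.*

The proof is in Appendix C.

**Remark 3.7.** On the instances of Proposition 3.4, $(k+1)\alpha_k$ is bounded below by a positive constant. The lower bounds for $1\le q<2$ therefore persist under any floor $\mu_k\ge\varepsilon_k$ with $\varepsilon_k\le\varepsilon L/(k+1)^2$, where $\varepsilon$ is a sufficiently small constant. Overestimating $R$ by a fixed factor does not help either, since it only changes $K$.

## 4 Accelerated Gradient Method with Capped Feedback

The escape relies on abrupt reductions of $\mu_k$. We can exclude them by never lowering $\mu_k$ faster than the classical convex schedule $\mu_{k+1}=\mu_k/(1+\alpha_k)$. Replace (3) by
$$\alpha_0=\tfrac1{10},\qquad \alpha_{k+1}=\max\Big\{\phi(G_{k+1}),\ \frac{\alpha_k}{\sqrt{1+\alpha_k}}\Big\}.\tag{13}$$
That the classical recursion keeps the iterates bounded under an adaptive $\mu_k$ was shown, for FISTA, by Benedetti et al. (2026, Theorem 1). The new point here is the threshold for $q$.

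**Theorem 4.1.** *Run (1), (13) with a law of order $q>0$. Then $\|x_k-x^*\|\le11R$ for all $k$. The worst-case function value is $O(k^{-2})$ if and only if $q\ge4/3$, and in that case also $G_k\lesssim k^{-3/2}$.*

*Proof.* The sequence $\alpha_k$ is nonincreasing and $\mu_{k+1}^{-1}-\mu_k^{-1}\le\alpha_k^{-1}$. Hence (11) gives
$$H_{k+1}\le H_k-\|g_{k+1}\|^2/\mu_k,\qquad H_0\le103.\tag{14}$$
Since $x_{k+1}$ is a convex combination of $z_k$ and $y_k$, the distance bound follows.

Let $q\ge4/3$ and consider a step $j<k$. If the second term in (13) attains the maximum, then $\alpha_{j+1}^{-1}-\alpha_j^{-1}\ge1/3$. Otherwise $\|g_{j+1}\|^2\gtrsim\alpha_{j+1}^3$ and $\mu_j\le1.1\mu_{j+1}$, so $H_j-H_{j+1}\gtrsim\alpha_k$. There are thus $O(1/\alpha_k)$ steps of each kind, and $\alpha_k\lesssim1/k$. By (14),
$$f(x_k)\le\tfrac12H_0(\mu_k+\mu_{k-1})\lesssim k^{-2},\qquad G_k^2\le H_0\Big/\sum_{j<k}\mu_j^{-1}\lesssim k^{-3}.$$

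Let $q<4/3$. While $G_k$ equals a constant $G$, rule (13) produces a fixed schedule with $\theta\le\theta_k\asymp\max\{\theta,1/(k+1)\}$, where $\theta=\vartheta(G)$. The last $\lceil\frac12\min\{k,1/\theta\}\rceil$ terms in (7) are each $\gtrsim1$. With (8), this gives $M_k\asymp\min\{k,1/\theta\}$ and $M_k+1\le1/\theta$. These are the only properties of the schedule used in the proof of Theorem 2.2. That proof therefore gives the lower bound $\min\{N^{-1-3q/4},N^{-3/2}\}$, up to a constant, which is not $O(N^{-2})$. ∎

## Appendix A: Lyapunov Inequalities and Upper Bounds

In one-step computations we omit the index $k$, mark the index $k+1$ by $+$, and write $g=g_{k+1}$ and $v=z^+-z=m-g$.

### Proof of Lemma 3.1

Let $\hat m=bm-cg=cv+\theta m=bv+\theta g$, so that $\|m^+\|\le\|\hat m\|$. Since $c+\theta\le b+\theta\le1$, convexity of the squared norm gives
$$\|\hat m\|^2\le(c+2\theta)\|v\|^2+2\theta\|g\|^2,\qquad \|\hat m\|^2\le(1-\theta)\|v\|^2+\theta\|g\|^2 .$$
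By (4), $2(F^+-F)\le2\langle g,v\rangle=\|m\|^2-\|v\|^2-\|g\|^2$. As $1-c-2\theta=\theta(1-\theta)$,
$$2(E^+-E)\le-(1-2\theta)\|g\|^2-\theta(1-\theta)\|v\|^2\le-(1-2\theta-\theta^2)\|g\|^2-\theta\|\hat m\|^2 .$$
This proves (10).

Next, $y=x^++(x^+-z)/\alpha$. By (4), $\langle g,x^+\rangle\ge F^+$ and $\langle g,x^+-z\rangle\ge F^+-F+\|g\|^2$. Therefore
$$\|y-g/\alpha\|^2\le\|y\|^2-\frac{2F^+}\alpha-\frac{2(F^+-F)+\|g\|^2}{\alpha^2}.$$
From $y^+=(1-\theta)(y-g/\alpha)+\theta x^+$ we get
$$(1+\alpha)\|y^+\|^2\le\|y-g/\alpha\|^2+\alpha\|x^+\|^2.$$
Finally, $\|z^+\|\le\|x^+\|$ by (4), and $x^+=(1-\theta)z+\theta y$. Hence
$$\|z^+\|^2+\alpha\|x^+\|^2\le(1+\alpha)\|x^+\|^2=\|z\|^2+\alpha\|y\|^2-\|m\|^2/\theta.$$
Adding the last three displays and using $\theta\le\alpha$ proves (11). ∎

We will also use two consequences of (6) and the definition of $d_k$:
$$E_{k+1}\le\alpha_kd_k,\qquad\|z_{k+1}-z_k\|^2\le2\alpha_kd_k.\tag{15}$$

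### Proof of Lemma 3.2

Set $\mu_{-1}^{-1}=0$. Since $\|y_0\|=\|z_0\|\le1$, summing (11) gives, for all $l\le n$,
$$H_l+\sum_{k<l}d_k\le J:=3+2\sum_{k\le n}F_k(\mu_k^{-1}-\mu_{k-1}^{-1}).$$
Call $k$ a *record* if $\|g_k\|=G_k$. Only records contribute to $J$. Split the indices into *stages*
$$I_i=\{k\le n:2^{-i-1}<G_k\le2^{-i}\}.$$
Each nonempty stage begins with a record. Let $s$ be its record with the largest $F_s$, and put
$$a_i=2^{iq}F_s,\qquad\Delta_i=\sum_{k\in I_i,\ k<n}d_k.$$
Then $J\le3+C\sum_ia_i$ and $\sum_i\Delta_i\le J$.

Fix $\tau\ge1$. Suppose the next nonempty stage after $I_i$ is $I_{i'}$, and let $T=\lceil\tau2^{iq/2}\rceil$. Choose $t\in(s,s+T]$ as follows.

- If $I_{i'}$ begins by time $s+T$, let $t$ be its first index. Then $2^{iq}F_t\le2^{-q}a_{i'}$.
- Otherwise let $t$ minimize $F_t$ on $(s,s+T]$. By (15), $2^{iq}F_t\le C\Delta_i/\tau$.

In both cases $[s,t)\subset I_i$, so (15) and Cauchy–Schwarz give $\|z_t-z_s\|^2\le C\tau\Delta_i$. By (4), $F_s\le F_t+2^{-i}\|z_t-z_s\|$. Young's inequality now yields
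$$a_i\le2^{-q}a_{i'}+C\Delta_i/\tau+C\tau^24^{i(q-1)}.$$
For the last stage, (4) and $\|z_s\|^2\le J$ give
$$a_i\le2^{i(q-1)}\sqrt J\le J/\tau+\tau4^{i(q-1)}.$$
Summing over the stages and using $2^{-q}<1$, we obtain $\sum_ia_i\le CJ/\tau+C\tau^2\rho(G_n)^2$. Taking $\tau$ to be a large constant gives $J\lesssim\rho(G_n)^2$. The bound on $x_n$ follows because it is a convex combination of $z_{n-1}$ and $y_{n-1}$. ∎

### Proof of Lemma 3.3

Let $\delta=g-p$, so that $p^+=p+\gamma\delta$ and $v=-(M+1)p-\delta$. We have $D^+=(1-\gamma)(F^+-\ell(z^+))$, and the second factor is nonnegative. Hence, by (4),
$$(1+\gamma)D^+\le F^+-\ell(z^+)\le D+\langle\delta,v\rangle=D-(M+1)\langle p,\delta\rangle-\|\delta\|^2.$$
Also
$$\tfrac A2\big(\|p^+\|^2-\|p\|^2\big)=(M+1)\langle p,\delta\rangle+\tfrac12(M+1)\gamma\|\delta\|^2,$$
and $(M+1)\gamma\le1$ because $c\le b$. Adding gives
$$(1+\gamma)D^++\tfrac A2\|p^+\|^2\le D+\tfrac A2\|p\|^2-\tfrac12\|\delta\|^2.$$
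It remains to show that $\omega_kA_k$ and $\omega_k$ are nonincreasing. The first equals $\theta_k^2/c_k$, which is nonincreasing. For the second, (8) gives $b_kM_k+c_k\ge M_k$, so $M_k/\theta_k$ is nondecreasing. Hence so is
$$\frac1{\omega_k}=\frac{M_k+1}{\theta_k}\cdot\frac{M_{k+1}}{\theta_{k+1}}.\qquad∎$$

### Proof of the upper bounds in Theorem 3.5

**Gradients.** We bound the length of a stage on which $G/2<G_k\le G$. Write $\theta=G^{q/2}\asymp\theta_k$ and $\rho=\rho(G)$. Suppose the stage contains $[n,n+3T]$ for an integer $T\ge1/\theta$.

For $k\ge n+T$ in the stage, the last $\lceil1/\theta\rceil$ terms of (7) are each $\gtrsim1$. Hence $M_k\asymp\theta^{-1}$, $\gamma_k\asymp\theta$, $A_k\asymp\theta^{-2}$ and $\omega_k\asymp\theta^4$. For these $k$, the sequence $V_k=W_k/\theta^4$ satisfies
$$V_k\asymp D_k+\|m_k\|^2,\qquad \|p_k\|^2\lesssim\theta^2V_k,\qquad V_k-V_{k+1}\gtrsim\theta D_{k+1}+\|g_{k+1}-p_k\|^2.\tag{16}$$
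By (10), all $F_j$, $\|g_j\|$ and $\|m_j\|$ are $O(1)$. With Lemma 3.2 this gives $V_{n+T}\lesssim\rho$. By (15), Lemma 3.2 and monotonicity of $E$, we also have $E_{n+T}\lesssim\theta\rho^2/T$.

For $n+T\le k<n+2T$, combining (10) and (16) gives
$$\theta V_{k+1}\le C(V_k-V_{k+1})+C(E_k-E_{k+1}).$$
If the first term is the larger for at least half of these $k$, then $V$ contracts by a factor $1+\theta/(2C)$ at least $T/2$ times. Otherwise $\theta TV_{n+2T}\lesssim E_{n+T}$. In either case
$$V_{n+2T}\lesssim\rho\, e^{-\theta T/C}+\rho^2/T^2 .$$
Now average $\|g_{k+1}\|^2\le2\|g_{k+1}-p_k\|^2+2\|p_k\|^2$ over $n+2T\le k<n+3T$. By (16),
$$G^2\lesssim\Big(\frac1T+\theta^2\Big)V_{n+2T}\lesssim\rho\,e^{-\theta T/C}+\frac{\rho^2}{T^3}+\frac{\theta^2\rho^2}{T^2}.$$
The stage therefore has length
$$\lesssim\theta^{-1}\log(e/G)+(\rho/G)^{2/3}+\theta\rho/G\ \lesssim\ (\rho/G)^{2/3}+G^{q/2-1}.$$
These bounds grow geometrically from stage to stage. Summing them gives
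$$k\lesssim\big(\rho(G_k)/G_k\big)^{2/3}+G_k^{q/2-1},$$
which implies $G_k\lesssim\Gamma_k$.

**Function values.** By (11) and (15),
$$\alpha_{k+1}H_{k+1}\le\alpha_kH_k-E_{k+1}+2F_{k+1}(\alpha_{k+1}^{-1}-\alpha_k^{-1}).$$
Summing over $n\le k<2n$ yields
$$nE_{2n}\le\alpha_nH_n+2E_n/\alpha_{2n}.$$

Suppose $\alpha_{2n}\ge16/n$. Then $n^{-2/q}\lesssim G_n\lesssim\Gamma_n$, and Lemma 3.2 gives $\alpha_nH_n\lesssim G_n^{q/2}\rho(G_n)^2$. Up to constants, $t^{q/2}\rho(t)^2$ is nondecreasing for $q\le4/3$ and nonincreasing for $q\ge4/3$. Evaluating it at $\Gamma_n$ or at $n^{-2/q}$, respectively, gives $\alpha_nH_n\lesssim n\Phi_n$.

Suppose instead $\alpha_{2n}<16/n$. Then $G_{2n}\lesssim n^{-2/q}$, and since $q<2$,
$$E_{2n}\le\mu_{2n}H_{2n}\lesssim G_{2n}^q\rho(G_{2n})^2\lesssim n^{-2}\rho(n^{-2/q})^2\lesssim\Phi_n.$$

In both cases $E_{2n}\le E_n/8+C\Phi_n$. Since $\Phi_n\le4\Phi_{2n}$, induction over powers of two and monotonicity give $E_k\lesssim\Phi_k$. Finally, $f(x_{k+1})\le\frac32E_k$ by (10).

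The uniform bound on the iterates for $q<1$ is contained in Lemma 3.2. ∎

## Appendix B: Escaping Trajectories

### Building blocks

Fix a nonincreasing sequence $\theta_k$ and a time $\sigma\ge1$ with $\theta_{\sigma-1}=\theta_\sigma$. A coordinate is *launched* at $\sigma$ with slope $s\ge0$ and speed $\xi\ge0$ if:

- $z_k=m_k=g_k=0$ for $k<\sigma$;
- $g_\sigma=s-\xi$;
- $g_k=s$ for $\sigma<k<t$, where $t$ is its impact time.

By (6), for $\sigma\le k<t$ we have $m_k=\xi B_k-sM'_k$ and $z_k=\xi X_k-sY_k$, where
$$B_k=c_\sigma\frac{\theta_k}{\theta_\sigma}\prod_{j=\sigma}^{k-1}b_j,\qquad X_k=1+\sum_{j=\sigma}^{k-1}B_j,\qquad Y_k=\sum_{j=\sigma-1}^{k-1}(M'_j+1),$$
and $M'$ solves the recursion in (7) from $M'_{\sigma-1}=0$. As in (8),
$$X_k\le k-\sigma+1\le Y_k\le(k-\sigma+1)\min\{k-\sigma+1,\,1/\theta_k\}.\tag{17}$$
Besides drops, we use three kinds of coordinates.

- A **timer** is launched with $s=0$. Its potential is the indicator of $u\le z_{t-1}$. From time $t$ it rests as in (9), with impact $\xi B_{t-1}$.
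- A **projectile** is launched with $s>0$ and $\xi=sY_{t-1}/X_{t-1}$, so that $z_{t-1}=0$. Its potential is $su$ on $u\ge0$ and $+\infty$ elsewhere. It rests from time $t$.
- A **carrier** is a drop or projectile with a modified landing. Write $m_{t-1}=-U<0$. We set $g_t=-U/2$, so that $z_t=-U/2$ and $-U\le m_t<0$. It rests from time $t+1$. Its potential is $su_+$ on $u\ge-U/2$ and $+\infty$ elsewhere. We say that it *lands at $t$ with speed $U$*.

**Lemma B.1.** *A projectile has $z_k\ge0$ for $k<t$. Suppose that $\theta_k=\theta$ for $n\le k<t$, where $\sigma\le n$ and $T:=t-1-n\ge1$. Then*
$$-m_{t-1}\ge s\big(\tfrac c2\Sigma_T-1\big).$$
*If also $n\le N/2$, $3N/2<t\le2N$ and $\theta N$ exceeds an absolute constant, then $z_N\gtrsim sN/\theta$.*

*Proof.* By (17), $z_\sigma=\xi-s\ge0$. The later increments are $m_k-s$, and $m_k\le s$ implies $m_{k+1}\le s$. So $z_k$ rises and then falls to $z_{t-1}=0$, which proves nonnegativity.

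For $j\le T$ we have $m_{n+j}=b^jm_n-sc\Sigma_j$. From $z_n\ge0=z_{n+T}$ it follows that
$$m_n\Sigma_T\le s\sum_{j<T}(c\Sigma_j+1).\tag{18}$$
Now $b^T\sum_{j<T}\Sigma_j\le\sum_{l<j<T}b^{l+j}\le\Sigma_T^2/2$ and $Tb^T\le\Sigma_T$. Hence $b^Tm_n\le s(\frac c2\Sigma_T+1)$, which gives the bound on $m_{t-1}$.

Under the last hypotheses, (18) gives $m_n\le2sT\le4sN$. For $N\le k<t$,
$$-m_k\ge sc\Sigma_{k-n}-4sNe^{-\theta N}\gtrsim s/\theta.$$
Thus $z_N=\sum_{k=N}^{t-2}(s-m_k)\gtrsim sN/\theta$. ∎

Every projectile below has $m_{t-1}<0$ by this lemma. Each prescribed gradient is then a subgradient of the coordinate's potential, apart from the term $-\xi$ at a launch and the term $-U/2$ at a landing. One oblique wall supplies both.

**Lemma B.2.** *Let a carrier with unit vector $e$ land at time $\sigma$ with speed $U$. Let a group of coordinates be launched at $\sigma$. Assume that its vector of speeds, and at all times the negative part of its position vector, have norm at most $U/10$. Add to the group one coordinate with zero potential, launched with speed $U/4$. Let $\xi$ be the resulting vector of speeds and $w=-\frac U2e-\xi$. Then the halfspace $\{x:\langle w,x-z_\sigma\rangle\le0\}$ contains the origin and every $z_k$.*

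*Proof.* We have $\langle w,z_\sigma\rangle\ge U^2/4-\|\xi\|^2\ge0$, while $\langle w,z_k\rangle\le0$ for $k<\sigma$. For $k>\sigma$ the carrier does not move, and the added coordinate has advanced by at least $c_\sigma U/4$. Hence
$$-\langle w,z_k-z_\sigma\rangle=\langle\xi,z_k-z_\sigma\rangle\ge \frac{c_\sigma U^2}{16}-\frac{2U^2}{100}>0.\qquad∎$$

Let $h$ be the sum of all coordinate potentials and of the indicators of these halfspaces, one for each landing. Then $h\ge0=h(0)$. Since $w$ is an outer normal to its halfspace at $z_\sigma$, we have $g_k\in\partial h(z_k)$ for every $k$.

### Proof of Proposition 3.4

**Parameters.** For small $\kappa$ put
$$\lambda_i=\kappa^{i+4/q},\qquad\vartheta_i=\vartheta(\lambda_i)\asymp\kappa^{2+iq/2},\qquad T_i=\lceil\kappa^{-2-(i-1)q/2}\rceil .$$
Then $T_i\ge1/\kappa$ and $\vartheta_iT_i\lesssim1$, and $\vartheta_{i-1}T_i\asymp1$ for $i\ge1$. Define times
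$$k_0=0,\qquad t_{i+1}=k_i+T_i,\qquad k_{i+1}=t_{i+1}+T_{i+1}.$$
We prescribe the level $G_k=\lambda_i$, and so $\theta_k=\vartheta_i$, on $[k_i,k_{i+1})$ for $i<n$. On $[k_n,2N]$ we prescribe the level $\lambda_n=G$. Set
$$\varrho_i=\lambda_iT_i^2,\qquad\varrho^2=\sum_{i=1}^n\varrho_i^2,\qquad s=\vartheta_n\varrho N^{-3/2}.$$
With constants depending on $\kappa$, we have $\varrho\asymp\rho(G)\gtrsim\lambda_n/\vartheta_n^2$ and $t_{n+1}\asymp T_n\asymp1/\vartheta_n$. Once $\kappa$ is chosen, a large $C_*$ in (12) therefore ensures that
$$s\sqrt{2N}\le\lambda_n/2,\qquad N\ge2t_{n+1},\qquad \vartheta_nN\text{ and }sT_n/\lambda_n\text{ exceed any given constant}.\tag{19}$$
From here until the conclusion, implied constants do not depend on $\kappa$.

**Coordinates.**

1. Carrier $0$ is a drop with slope $\lambda_0$ that lands at $t_1$. For $1\le i<n$, carrier $i$ is a projectile with slope $\lambda_i/2$, launched at $t_i$ and landing at $t_{i+1}$.
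2. For $1\le i\le n$ and each $t\in(t_i,t_{i+1}]$, a timer with impact time $t$ is launched at $t_i$. Its impact is $\lambda_{i-1}$ if $t<k_i$ and $\lambda_i$ if $t>k_i$. For $t=k_i$ it is a number $\eta_i\in[0,\lambda_i]$ chosen below.
3. For each $t\in(t_{n+1},2N]$ there is a *final projectile* with slope $s$ and impact time $t$. These are distributed among the launch times $t_1,\dots,t_n$, with at most $3N\varrho_i^2/\varrho^2$ at $t_i$. This is possible because $n\le N$.

Only carrier $0$ is nonzero initially. Hence $\|x_0\|\le\lambda_0T_0^2\lesssim\kappa^{(2-q)^2/q}$, which is at most $1$ for small $\kappa$.

**The launches are feasible.** Carrier $i$ lands with speed $U_i\le\lambda_iT_i$. By (7) for $i=0$, and by Lemma B.1 on $[k_i,t_{i+1})$ for $i\ge1$, also $U_i\gtrsim\lambda_iT_i$.

For a launch at $t_i$, we have $B_k\gtrsim1$ on $[t_i,k_i)$ and $B_k\gtrsim\kappa^{q/2}\ge\kappa$ on $[k_i,t_{i+1})$. In particular $X_k\gtrsim T_i$ for $k\ge k_i$. With (17), the speeds in this group satisfy the following bounds.

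- Each of the $2T_i$ timers has speed $\lesssim\lambda_{i-1}$.
- The carrier has speed $\lesssim\lambda_iT_i$.
- Each final projectile has speed $\lesssim sN/(\vartheta_nT_i)$. Together these speeds have norm $\lesssim\varrho_i/T_i=\lambda_iT_i$.

The total norm is thus
$$\lesssim\lambda_{i-1}\sqrt{T_i}+\lambda_iT_i\lesssim\kappa^{1-q/2}U_{i-1}.$$
Only the carrier takes a negative position, of size $U_i/2\lesssim\kappa^{1-q/2}U_{i-1}$. So Lemma B.2 applies for small $\kappa$.

**The feedback produces the prescribed levels.** For $k<t_1$ we have $\|g_k\|=\lambda_0$, and $\|g_{t_1}\|\ge U_0/2\ge\lambda_0$. At every later time up to $t_{n+1}$, other than the $k_i$, a timer has impact equal to the prescribed level. After $t_{n+1}$, Lemma B.1 gives impacts $\gtrsim sT_n$, which exceed $\lambda_n$ by (19).

It remains to arrange $\|g_{k_i}\|=\lambda_i$ for $i\ge1$. At time $k_i$, carrier $i$ contributes at most $\lambda_i/2$. The final projectiles contribute a vector of norm at most $\lambda_i/2$, by (19). Resting coordinates are controlled by (9):

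- Timers with impact time in $(t_i,k_i)$ contribute at most $2\vartheta_0\lambda_{i-1}\lesssim\kappa\lambda_i$ in total.
- All other earlier impacts occur by time $t_i+1$. There are at most two at each time, each of size at most $1$. They contribute at most $4\vartheta_0^{T_i-1}\le4\kappa\lambda_i$, since $\vartheta_0\le\kappa$ and $T_i\ge i+6$ for small $\kappa$.

These contributions lie in distinct coordinates. Apart from $\eta_i^2$, the squared norm of $g_{k_i}$ is therefore at most $(\frac12+C\kappa^2)\lambda_i^2\le\lambda_i^2$. This remainder depends on $\eta_j$ only for $j<i$. We can thus choose $\eta_1,\eta_2,\dots$ in turn so that $\|g_{k_i}\|=\lambda_i$. Lemma 2.1 now applies.

**Conclusion.** Fix $\kappa$ and then $C_*$. By Lemma B.1 and (19), each final projectile with $t>3N/2$ has height $\gtrsim sN/\vartheta_n=\varrho/\sqrt N$ at time $N$. These coordinates vanish at every minimizer. Hence
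$$\operatorname{dist}(x_N,\arg\min f)\gtrsim\varrho,\qquad f(x_N)\gtrsim s\varrho\sqrt N=\vartheta_n\varrho^2/N.\qquad∎$$

The bound used in Remark 3.7 follows from $k_i\ge T_i$ and $\vartheta_iT_i\asymp\kappa^{q/2}$ for $i\ge1$.

### Proof of the lower bounds in Theorem 3.5

For $q\le2/3$, apply part 1 of Theorem 2.2 with $G$ a small multiple of $N^{-2/(2-q)}$. For $2/3\le q<1$, apply part 2.

Let $1\le q<2$ and let $N$ be large. The ratio of the right side of (12) to the left side tends to infinity as $G\to0$. So the largest $G=\lambda_n$ satisfying the right inequality satisfies both, and $G\asymp\Gamma_N$. Proposition 3.4 then gives $\mathsf G_N\gtrsim\Gamma_N$, and also $\mathsf F_N\gtrsim\Phi_N$ when $q\le4/3$. Since $\rho(G)\to\infty$, the iterates have no uniform bound.

For $q>4/3$, take instead the smallest $G=\lambda_n$ satisfying the left inequality. Then $G\asymp N^{-2/q}$, and $\mathsf F_N\gtrsim G^{2-3q/2}/N\asymp N^{2-4/q}$. ∎

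## Appendix C: General Feedback Laws

### Proof of Theorem 3.6

The gradient bound is part 2 of Theorem 2.2. That part also gives $\mathsf F_N\gtrsim N^{-7/4}$ whenever $G=\nu N^{-3/2}$ satisfies $\vartheta(G)\ge\sqrt G$. We may therefore assume that $\theta:=\vartheta(G)<\sqrt G$ for arbitrarily small $G$.

Prescribe the constant level $G$. Take as carrier a drop with slope $G$ that lands at $\sigma=\lfloor G^{-1/2}\rfloor$. Then $\|x_0\|\le1$, and $U\asymp\sqrt G$ because $\sigma\le1/\theta$. Moreover, $\|g_k\|=G$ for $k<\sigma$ and $\|g_\sigma\|\ge G$. We launch a single group at $\sigma$ and apply Lemmas B.2 and 2.1. Below, $\varepsilon$ is a small absolute constant.

**Case 1: $\theta\le G^{5/6}$.** Let $N=\lfloor G^{-5/6}\rfloor$, so that $B_k\gtrsim1$ up to time $N$. Launch a timer with impact $G$ for each time in $(\sigma,N]$. Their speeds have norm $\lesssim G\sqrt N=o(U)$.

Launch one further coordinate with speed $\xi=U/20$, slope $s=\varepsilon\xi/N$ and potential $su_+$. By (17), its height is $\gtrsim\xi(k-\sigma+1)$ for $\sigma\le k\le N$. Hence
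$$f(x_N)\gtrsim\xi^2\asymp G\asymp N^{-6/5}\ge N^{-7/4}.$$

**Case 2: $G^{5/6}<\theta<G^{1/2}$.** Let $T=\lceil1/\theta\rceil$ and $N=\lfloor\varepsilon(G\theta^2)^{-1/3}\rfloor$. Then $\theta N\asymp(\theta/G)^{1/3}\to\infty$. Launch a timer with impact $G$ for each time in $(\sigma,\sigma+T]$. Their speeds have norm $\lesssim G\sqrt T=o(U)$.

For each impact time in $(\sigma+T,2N]$, launch a projectile with slope $s=C_1G\theta$. By Lemma B.1, its impact is at least $G$ if the absolute constant $C_1$ is large. Since $X_{t-1}\gtrsim1/\theta$, (17) bounds its speed by $CsN$. These speeds have total norm at most $CsN^{3/2}$, which is below $U/20$ for small $\varepsilon$. The last part of Lemma B.1 gives $f(x_N)\gtrsim s^2N^2/\theta\asymp G^2\theta N^2$. Therefore
$$N^{7/4}f(x_N)\gtrsim G^2\theta\,(G\theta^2)^{-5/4}=(G/\theta^2)^{3/4}\ge1.$$

In both cases $N\to\infty$ as $G\to0$, which proves the theorem. ∎
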